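\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}

\begin{center}{\LARGE\bf The best semi-discrete approximation\\[4pt] of the quadratic transport cost}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A semi-discrete approximation writes the transport cost as an infimum of sums $c^{(1)}(x,z)+c^{(2)}(z,y)$ and keeps finitely many centers $z$. We ask which such interpolation of the quadratic cost on $X\times Y\subset\R^d\times\R^d$ needs the fewest centers for a given accuracy. If one of the two sets is convex, the answer depends only on $\sqrt{|X||Y|}$, and is approached by interpolations built from the Brenier map between the sets. We find the exact asymptotic constant for regular interpolations, and find it within a factor $O(d\log d)$ for arbitrary ones. If neither set is convex and $d\geq2$, the volumes give no upper bound at all.
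\end{abstract}

\section{Introduction}
Optimal mass transport (OMT) is a linear program on a space of measures. For the quadratic cost its solution is the gradient of a convex function, as Brenier showed [\ref{Br}]. To compute it one needs a reduction to finitely many unknowns, and the usual way is to discretize one or both of the measures.

Wolansky [\ref{W}] proposed to discretize the cost instead. Suppose that on $X\times Y$
\be\label{interp} c(x,y)=\inf_{z\in Z}\ c^{(1)}(x,z)+c^{(2)}(z,y)\ . \ee
Restricting the infimum to a set $Z_m\subset Z$ of $m$ centers gives a cost $c^{Z_m}\geq c$. For any probability measures $\mu$ on $X$ and $\nu$ on $Y$, the optimal value $c^{Z_m}(\mu,\nu)$ is then the maximum of a concave function of $m$ variables [\ref{W}, Theorem 2.1]. For $c(x,y)=|x-y|^2$ that paper uses the \emph{midpoint interpolation}
$$Z=\R^d,\qquad c^{(1)}=2|x-z|^2,\qquad c^{(2)}=2|z-y|^2,$$
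and obtains an error of order $m^{-2/d}$.

\subsection{From the choice of centers to the choice of interpolation}
The reduction to $m$ variables works for any triple $\I=(Z,c^{(1)},c^{(2)})$ satisfying (\ref{interp}), and a given cost has many such triples. We ask:
\begin{quote}\emph{Which interpolation of the quadratic cost needs the fewest centers, and how many does it need?}\end{quote}
We want one approximate cost that is good for all pairs of measures. Testing with Dirac masses on one side and with optimal plans on the other gives
$$\sup_{\mu,\nu}\ \left[c^{Z_m}(\mu,\nu)-c(\mu,\nu)\right]=\sup_{X\times Y}\ (c^{Z_m}-c)\ .$$
Let $N_\I(\eps)$ be the least $m$ for which some $Z_m\subset Z$ makes this error at most $\eps$, and let $N(\eps):=\min_\I N_\I(\eps)$. Any majorant $a(x)+b(y)$ of $c$ can be added to an interpolation as a new center. So $N(\eps)$ is the least $m$ for which there are functions $a_i,b_i$ with
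$$c(x,y)\leq\min_{1\leq i\leq m}\ a_i(x)+b_i(y)\leq c(x,y)+\eps\quad\text{on } X\times Y\ .$$
In the language of tropical algebra, this is the approximate Barvinok (min-plus) rank of the kernel $|x-y|^2$.

\subsection{The geometric mean of the volumes}
Let $\omega(\eps)$ be the volume of a ball of diameter $\sqrt\eps$ in $\R^d$, and $\theta_d$ the density of the thinnest covering of $\R^d$ by equal balls. Set
$$\underline\kappa(\I):=\liminf_{\eps\to0}\omega(\eps)N_\I(\eps)\ ,\qquad \overline\kappa(\I):=\limsup_{\eps\to0}\omega(\eps)N_\I(\eps)\ ,$$
and define $\underline\kappa,\overline\kappa$ in the same way from $N(\eps)$. For the midpoint interpolation both limits equal $\theta_d\,|(X+Y)/2|$. We prove that, if $X$ or $Y$ is convex,
\be\label{main1}\inf_{\I\ \mathrm{regular}}\underline\kappa(\I)=\inf_{\I\ \mathrm{regular}}\overline\kappa(\I)=\theta_d\sqrt{|X||Y|}\ .\ee
Here ``regular'' means that the Hessians of the functions $c^{(1)}(\cdot,z)$ are equicontinuous. With no restriction on the interpolation we prove
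\be\label{main2}\sqrt{|X||Y|}\leq\underline\kappa\leq\overline\kappa\leq\theta_d\sqrt{|X||Y|}\ .\ee
Thus the midpoints lose exactly the ratio of the two sides of the Brunn--Minkowski inequality $|(X+Y)/2|\geq\sqrt{|X||Y|}$. Already for simplices this ratio can be exponentially large in $d$.

For $d\geq2$ we do not close the gap in (\ref{main2}). In terms of the error with $m$ centers it is a factor $\theta_d^{2/d}$, which is about $1.21$ in the plane and tends to $1$ as $d\to\infty$.

On the line, convexity is not needed. In every dimension $d\geq2$ it cannot be dropped: the ratio $\underline\kappa/\sqrt{|X||Y|}$ is unbounded over finite unions of boxes.

\subsection{Structure of the paper}
In section \ref{seccen} we describe the set of pairs $(x,y)$ that one center can serve. In section \ref{seclow} we prove the lower estimates, which hold without convexity (Theorem \ref{thlow}).

In section \ref{secopt} we construct the interpolations that give (\ref{main1}) and (\ref{main2}) (Theorem \ref{thmain}), and compare them with the midpoints.

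In section \ref{secnon} we treat two non-convex sets (Theorem \ref{thnon}). Related work is discussed in section \ref{seccomp}.

\subsection{Notations and standing assumptions}
\begin{enumerate}
\item $X,Y\subset\R^d$ are compact sets of positive Lebesgue measure whose boundaries have measure zero, and $c(x,y)=|x-y|^2$. The functions $c^{(1)}(\cdot,z)$, $c^{(2)}(z,\cdot)$ are real valued and Borel.
\item $\omega_d$ is the volume of the unit ball, so $\omega(\eps)=\omega_d(\eps/4)^{d/2}$. By the isodiametric inequality, a closed set of diameter at most $\sqrt\eps$ has measure at most $\omega(\eps)$.
\item $\theta_1=1$, $\theta_2=2\pi/\sqrt{27}$, and $\theta_d=O(d\log d)$ [\ref{Rog}].
\item For a symmetric positive definite matrix $H$ we write $|v|_H^2:=v\cdot Hv$. The least number of closed $|\cdot|_H$-balls of radius $r$ covering $K$ is $n_H(K,r)$. For every compact $K\subset\R^d$,
\be\label{cover}\lim_{r\to0}\omega_dr^d\,n_H(K,r)=\theta_d\sqrt{\det H}\ |K|\ .\ee
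See [\ref{KT}] for Jordan measurable sets and [\ref{ARVW}, Theorem 4] in general.
\item Let $U\subset\R^d$ be a bounded Borel set of positive measure. There is a convex function $u_0$ on $\R^d$, with all subgradients in the convex hull of $Y$, whose gradient pushes the uniform probability on $U$ to the uniform probability on $Y$. We call it the \emph{Brenier potential from $U$ to $Y$}. At almost every $x\in U$ it has an Alexandrov Hessian $H(x)$, with $\det H(x)=|Y|/|U|$ and
\be\label{alex}\partial u_0(x')=\nabla u_0(x)+H(x)(x'-x)+o(|x'-x|)\ .\ee
See [\ref{Br}], [\ref{Mc}, Theorem 4.4] and [\ref{V}].
\end{enumerate}

\section{Centers and reversing sets}\label{seccen}
Given a center $z$, write $c^{(1)}(x,z)=|x|^2+2f(x)$ and $c^{(2)}(z,y)=|y|^2+2g(y)$. The \emph{gap} of this center is
\be\label{gap}G(x,y):=c^{(1)}(x,z)+c^{(2)}(z,y)-c(x,y)=2\left[f(x)+g(y)+x\cdot y\right]\geq0\ .\ee
We say that $z$ \emph{serves} $(x,y)$ if $G(x,y)\leq\eps$. The problem is to serve all of $X\times Y$ with few centers.

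\begin{defi}\label{defs}\leavevmode
\begin{description}
\item{i)} An interpolation is \emph{regular} if the functions $c^{(1)}(\cdot,z)$ are $C^2$ in the interior of $X$ and, on each compact subset of the interior, their Hessians have a modulus of continuity independent of $z$.
\item{ii)} For $\eps\geq0$, a set $S\subset\R^d\times\R^d$ is \emph{$\eps$-reversing} if
$$\sum_{k=1}^r x_k\cdot(y_k-y_{k+1})\leq r\eps/2\qquad(y_{r+1}:=y_1)$$
for every finite sequence $(x_1,y_1),\ldots,(x_r,y_r)$ in $S$.
\end{description}
\end{defi}
For example, an interpolation is regular if $Z$ is a compact metric space and $D_x^2c^{(1)}$ is jointly continuous. A set is $0$-reversing exactly when its image under $(x,y)\mapsto(x,-y)$ is cyclically monotone. Taking $r=2$, any two points of an $\eps$-reversing set satisfy
\be\label{two}(x-x')\cdot(y-y')\leq\eps\ .\ee

\begin{lemma}\label{lemrev}
The closure of the set of pairs served by one center is $\eps$-reversing.
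\end{lemma}
\begin{proof}
Sum the inequalities $G(x_k,y_k)-G(x_k,y_{k+1})\leq\eps$ over $k$. The terms containing $f$ and $g$ cancel, and the resulting inequality passes to the closure.
\end{proof}

A convex superlinear function $f:\R^d\to\R$ defines a center through $g(y):=f^*(-y)$, where $f^*$ is the Legendre transform. Its gap $G_f$ is non-negative on all of $\R^d\times\R^d$ and vanishes where $-y\in\partial f(x)$.

\begin{lemma}\label{lemgap}
Let $f$ be convex and superlinear. Suppose that $f$ is $C^2$ with $D^2f\geq H\geq\sigma\Id$ on the closed ball of radius $r$ about $x$, where $\sigma>0$. If $v:=\nabla f(x)+y$ satisfies $|v|<\sigma r/2$, then $G_f(x,y)\leq|v|^2_{H^{-1}}$.
\end{lemma}
\begin{proof}
We have $G_f(x,y)=2\sup_h\psi(h)$, where $\psi(h):=f(x)-f(x+h)-h\cdot y$ is concave and $\psi(0)=0$. For $|h|\leq r$,
$$\psi(h)\leq-v\cdot h-|h|_H^2/2\leq|v|^2_{H^{-1}}/2\ .$$
The middle term is negative for $|h|=r$. By concavity the supremum of $\psi$ is therefore attained in this ball.
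\end{proof}

\section{Lower estimates}\label{seclow}
By (\ref{two}), one center can serve only a small part of the graph of a strictly monotone map. We use the Brenier map from $X$ to $Y$.

\begin{lemma}\label{lempieces}
Let $0<\eta<1$. There are disjoint compact sets $K_1,\ldots,K_k$ in the interior of $X$, whose union $K$ satisfies $|K|\geq|X|-\eta$, positive definite matrices $H_1,\ldots,H_k$ of determinant $|Y|/|X|$, a map $T:K\to Y$ and a number $\gamma>0$ such that
\begin{description}
\item{a)} $(x-x')\cdot(Tx-Tx')\geq(1-\eta)|x-x'|^2_{H_l}$ if $x,x'\in K_l$;
\item{b)} $(x-x')\cdot(Tx-Tx')\geq\gamma$ if $x,x'$ belong to different sets $K_l$.
\end{description}
\end{lemma}
\begin{proof}
Let $u_0$ be the Brenier potential from $X$ to $Y$ and $T:=\nabla u_0$. Call an interior point $x$ of $X$ \emph{good} if $Tx\in Y$ and (\ref{alex}) holds with $\det H(x)=|Y|/|X|$. Almost every point of $X$ is good, and $T$ is continuous on the set of good points.

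Take a countable dense family $\{H_l\}$ of positive definite matrices of determinant $|Y|/|X|$. Let $E_{l,n}$ be the set of good $x$ for which the inequality in (a) holds for all good $x'$ with $|x'-x|<1/n$. These sets are closed relative to the set of good points, and by (\ref{alex}) they cover it. Cut $E_{l,n}$ into pieces of diameter less than $1/n$, make all the pieces disjoint, keep finitely many of them, and pass to compact subsets. This gives (a) with $|K|\geq|X|-\eta$.

Let $x\neq x'$ be good. By (\ref{alex}), the derivative of $u_0$ along the segment from $x$ to $x'$ increases strictly near $x$. By convexity it never decreases. Hence $(x-x')\cdot(Tx-Tx')>0$, and (b) follows by compactness.
\end{proof}

\begin{theorem}\label{thlow}
For any $X,Y$ we have $\underline\kappa\geq\sqrt{|X||Y|}$. If $\I$ is regular, then $\underline\kappa(\I)\geq\theta_d\sqrt{|X||Y|}$.
\end{theorem}
\begin{proof}
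Apply Lemma \ref{lempieces} and let $\eps<\gamma$. For a center $z$ let
$$F_z:=\{x\in K;\ z\text{ serves }(x,Tx)\}\ .$$
If $Z_m$ has error at most $\eps$, the sets $F_z$, $z\in Z_m$, cover $K$. By (\ref{two}), each $F_z$ lies in a single $K_l$ and has $|\cdot|_{H_l}$-diameter at most $\sqrt{\eps/(1-\eta)}$. The isodiametric inequality gives
$$\sqrt{|Y|/|X|}\ |\overline{F_z}|\leq(1-\eta)^{-d/2}\omega(\eps)\ .$$
Summing over $Z_m$ and letting $\eta\to0$ proves the first claim.

Now let $\I$ be regular. We show that $F_z$ lies in a ball of almost half this diameter. Let $x_j$ be finitely many points of $F_z\subset K_l$, with weights $\lambda_j\geq0$ of sum $1$. Put $\bar x:=\sum\lambda_jx_j$ and $v_j:=x_j-\bar x$. Then $|v_j|=O(\sqrt\eps)$. For small $\eps$, the segments from $x_j$ to the reflected points $\bar x-v_j$ lie in a fixed compact subset of the interior of $X$. Subtracting $G(\bar x-v_j,Tx_j)\geq0$ from $G(x_j,Tx_j)\leq\eps$, we get
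$$2\left[f(\bar x+v_j)-f(\bar x-v_j)\right]+4\,v_j\cdot Tx_j\leq\eps\ .$$
By regularity the bracket equals $2\nabla f(\bar x)\cdot v_j+o(\eps)$, uniformly in $z$ and in the points. Since $\sum\lambda_jv_j=0$, averaging gives $4\sum\lambda_jv_j\cdot Tx_j\leq(1+\eta)\eps$ for small $\eps$. On the other hand, by (a),
$$\sum_j\lambda_jv_j\cdot Tx_j=\frac12\sum_{i,j}\lambda_i\lambda_j(x_i-x_j)\cdot(Tx_i-Tx_j)\geq(1-\eta)\sum_j\lambda_j|v_j|^2_{H_l}\ .$$
Therefore
\be\label{var}\sum_j\lambda_j|x_j-\bar x|^2_{H_l}\leq r^2:=\frac{1+\eta}{1-\eta}\,\frac\eps4\ .\ee
By continuity, (\ref{var}) also holds for points of $\overline{F_z}$. The center of the smallest $|\cdot|_{H_l}$-ball containing $\overline{F_z}$ is a convex combination of points of $\overline{F_z}$ on the boundary of that ball. Applying (\ref{var}) to this combination shows that the radius is at most $r$.

Thus $N_\I(\eps)\geq\sum_ln_{H_l}(K_l,r)$, and (\ref{cover}) yields
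$$\underline\kappa(\I)\geq\left(\frac{1-\eta}{1+\eta}\right)^{d/2}\theta_d\sqrt{|Y|/|X|}\ (|X|-\eta)\ .$$
Let $\eta\to0$.
\end{proof}

\section{Optimal interpolation}\label{secopt}
\subsection{Centers induced by a convex function}
Let $u\in C^3(\R^d)$ have bounded third derivatives and satisfy $D^2u\geq\sigma\Id$ for some $\sigma>0$. Define
$$Z_u:=\left\{f\in C^3(\R^d);\ D^2f\geq\tfrac\sigma2\Id,\ \ \|D^3f\|_\infty\leq\|D^3u\|_\infty+1\right\},$$
$$c^{(1)}(x,f):=|x|^2+2f(x)\ ,\qquad c^{(2)}(f,y):=|y|^2+2f^*(-y)\ .$$
The set $Z_u$ contains every function $u(x)-\zeta\cdot x$, whose gap vanishes where $\nabla u(x)+y=\zeta$. So we have defined an interpolation, which we call $\I_u$. It is regular. The third derivatives of $f^*$ are also bounded uniformly in $f\in Z_u$, so it remains regular when the roles of $x$ and $y$ are exchanged.

The center $u(x)-\zeta\cdot x$ serves $(x,y)$ roughly when $\nabla u(x)+y$ lies in an ellipsoid about $\zeta$. If $\det D^2u$ is constant, the volume of this ellipsoid does not depend on $x$, but its shape does. One set of vectors $\zeta$ need not give a thin covering for all these shapes. We therefore let a center use different vectors $\zeta$ in different parts of $X$.

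\begin{lemma}\label{lemglue}
Let $P_1,\ldots,P_k$ be disjoint compact sets. There are $r_0,s_0>0$ with the following property. Whenever $\{\zeta_1,\ldots,\zeta_k\}\subset\R^d$ has diameter at most $s_0$, some $f\in Z_u$ equals $u(x)-\zeta_l\cdot x$ on the closed $r_0$-neighborhood of $P_l$, for every $l$.
\end{lemma}
\begin{proof}
Take smooth cutoff functions $\chi_l$ with disjoint compact supports, equal to $1$ on the $r_0$-neighborhood of $P_l$. Put
$$f(x):=u(x)-\zeta_1\cdot x-\sum_l\chi_l(x)\,(\zeta_l-\zeta_1)\cdot x\ .$$
The $C^3$ norm of the sum is $O(s_0)$, so $f\in Z_u$ if $s_0$ is small.
\end{proof}

\begin{proposition}\label{proup}
Let $W:=\nabla u(X)+Y$ and $\Delta:=\min_X\det D^2u$. Then
$$\overline\kappa(\I_u)\leq\theta_d\,\frac{|W|}{2^d\sqrt\Delta}\ .$$
\end{proposition}
\begin{proof}
Fix $0<\tau<1$ and an integer $J\geq2$. Choose $\delta>0$ such that $D^2u(x)\geq(1-\tau)D^2u(x')$ whenever $|x-x'|\leq2\sqrt d\,\delta$. We cut $X$ along $J$ shifted grids. For $1\leq j\leq J$ and $1\leq l\leq d$, let $d_{j,l}(x)$ be the distance from the $l$-th coordinate of $x$ to $\delta j/J+\delta\mathbb Z$. Define the \emph{walls}
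$$E_{j,l}:=\{x\in X;\ d_{j,l}(x)\leq\delta/(4J)\}\ .$$
For fixed $l$, the walls $E_{1,l},\ldots,E_{J,l}$ are disjoint.

For fixed $j$, the set $\{x\in X;\ d_{j,l}(x)\geq\delta/(4J)\text{ for all }l\}$ splits into a finite family $\mathcal P_j$ of disjoint non-empty compact sets, each contained in a cube of side $\delta$. For $P\in\mathcal P_j$ pick $x_P\in P$ and put $H_P:=(1-\tau)D^2u(x_P)$. Then $D^2u\geq H_P$ on the $\delta$-neighborhood of $P$, and $\det H_P\geq(1-\tau)^d\Delta$.

Apply Lemma \ref{lemglue} to each of the $J$ families $\mathcal P_j$ and each of the $d$ families $\{E_{j,l}\}_{j\leq J}$, with common values of $s_0$ and of $r_0\leq\delta$. Cover the compact set $W$ by finitely many closed cubes $R$, of diameter at most $s_0/2$ and of total volume at most $|W|+\tau$. Slice each $R$ into $J$ congruent closed boxes $R_1,\ldots,R_J$. All of these choices are independent of $\eps$, which we now take small.

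\emph{Centers for the sets $P$.} Fix $R$ and $j$. For each $P\in\mathcal P_j$, cover $R_j$ by $|\cdot|_{H_P^{-1}}$-balls of radius $\sqrt\eps$ about points $\zeta_{P,1},\ldots,\zeta_{P,n_1}$. By (\ref{cover}), repeating points if necessary, we may use the same number $n_1$ for all $P$, with
$$2^d\omega(\eps)\,n_1\leq\theta_d\,(1-\tau)^{-d}\Delta^{-1/2}\,|R|/J\ .$$
We may assume that every ball meets $R$, so these points form a set of diameter at most $s_0$. For each $q\leq n_1$, Lemma \ref{lemglue} gives $f_q\in Z_u$ equal to $u(x)-\zeta_{P,q}\cdot x$ near each $P\in\mathcal P_j$.

Suppose $x\in P\in\mathcal P_j$ and $\nabla u(x)+y\in R_j$. For some $q$, the vector
$$v=\nabla f_q(x)+y=\nabla u(x)+y-\zeta_{P,q}$$
satisfies $|v|^2_{H_P^{-1}}\leq\eps$. By Lemma \ref{lemgap}, $f_q$ serves $(x,y)$.

\emph{Centers for the walls.} Fix $R$ and $l$. For each $j$, cover $R_j$ by Euclidean balls of radius $\sqrt{\sigma\eps}$ about points $\zeta_{j,1},\ldots,\zeta_{j,n_2}$, where
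$$2^d\omega(\eps)\,n_2\leq2\theta_d\,\sigma^{-d/2}\,|R|/J\ .$$
For each $q\leq n_2$, take a function in $Z_u$ equal to $u(x)-\zeta_{j,q}\cdot x$ near $E_{j,l}$, for all $j$ simultaneously. By Lemma \ref{lemgap} with $H=\sigma\Id$, these $n_2$ centers serve every pair such that $x\in E_{j,l}$ and $\nabla u(x)+y\in R_j$ for some $j$.

Every $(x,y)\in X\times Y$ is now served. Indeed, $\nabla u(x)+y$ lies in some $R_j$, and $x$ lies either in a member of $\mathcal P_j$ or in one of $E_{j,1},\ldots,E_{j,d}$. We have used $Jn_1+dn_2$ centers for each $R$, so
$$2^d\,\overline\kappa(\I_u)\leq\theta_d\,(|W|+\tau)\left[(1-\tau)^{-d}\Delta^{-1/2}+\frac{2d\,\sigma^{-d/2}}{J}\right].$$
Let $J\to\infty$ and $\tau\to0$.
\end{proof}

\begin{theorem}\label{thmain}
If $X$ or $Y$ is convex, then (\ref{main1}) and (\ref{main2}) hold.
\end{theorem}
\begin{proof}
By Theorem \ref{thlow} it suffices to find $u$ for which $\overline\kappa(\I_u)$ is arbitrarily close to $\theta_d\sqrt{|X||Y|}$. Exchanging $x$ and $y$ if necessary, assume that $Y$ is convex. Let $U\supset X$ be bounded and open, and let $u_0$ be the Brenier potential from $U$ to $Y$. Let $\chi\geq0$ be a smooth mollifier with $X-\operatorname{supp}\chi\subset U$, and put
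$$u:=u_0*\chi+\sigma|x|^2/2\ .$$
Since $u_0$ is convex and Lipschitz, $D^2u\geq\sigma\Id$ and $D^3u$ is bounded.

The distributional Hessian of $u_0$ is a non-negative matrix measure whose absolutely continuous part is the Alexandrov Hessian. The function $\det^{1/d}$ is concave and monotone on non-negative matrices, so Jensen's inequality gives $\Delta\geq|Y|/|U|$.

As $Y$ is convex, $\nabla(u_0*\chi)$ takes values in $Y$, and $Y+Y=2Y$. Hence $W\subset2Y+\sigma X$. By Proposition \ref{proup},
$$\overline\kappa(\I_u)\leq\theta_d\,2^{-d}\,|2Y+\sigma X|\,\sqrt{|U|/|Y|}\ .$$
The right side tends to $\theta_d\sqrt{|X||Y|}$ as $\sigma\to0$ and $|U|\to|X|$.
\end{proof}

\subsection{Application to quadratic interpolations}
For a positive definite $H$, let $\I^H$ consist of the centers $f(x)=\frac12x\cdot Hx-\zeta\cdot x$, $\zeta\in\R^d$. Their gaps are $|Hx+y-\zeta|^2_{H^{-1}}$. The case $H=\Id$ is the midpoint interpolation, with $\zeta=2z$. We have $N_{\I^H}(\eps)=n_{H^{-1}}(HX+Y,\sqrt\eps)$, so by (\ref{cover})
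$$\underline\kappa(\I^H)=\overline\kappa(\I^H)=\theta_d\,\frac{|HX+Y|}{2^d\sqrt{\det H}}\ .$$

\begin{cor}
Let $X,Y$ be convex. Then $\I^H$ attains the infimum (\ref{main1}) if and only if $Y$ is a translate of $HX$. In particular, the midpoint interpolation is optimal among regular interpolations if and only if $Y$ is a translate of $X$.
\end{cor}
\begin{proof}
We have $|HX+Y|^{1/d}\geq|HX|^{1/d}+|Y|^{1/d}\geq2(|HX||Y|)^{1/(2d)}$. The first inequality is Brunn--Minkowski, and is an equality exactly for homothetic bodies. The second is an equality exactly for equal volumes.
\end{proof}
If $X$ is a simplex and $Y=-X$, then $|X+Y|=\binom{2d}{d}|X|$ [\ref{RS}]. The midpoints then need $2^{-d}\binom{2d}d\sim2^d/\sqrt{\pi d}$ times the optimal number of centers in (\ref{main1}).

\section{Dependence on convexity}\label{secnon}
\subsection{The line}
\begin{proposition}
If $d=1$, then $\underline\kappa=\overline\kappa=\sqrt{|X||Y|}$ for any $X,Y$.
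\end{proposition}
\begin{proof}
Only the upper bound needs proof. Enlarging the sets slightly, we may assume that they are finite unions of intervals. By (\ref{gap}), $N$ is invariant under $(x,y)\mapsto(\lambda x,y/\lambda)$, so we may also assume $|X|=|Y|$. Put $\Phi(x):=|X\cap(-\infty,x]|$ and $\Psi(y):=|Y\cap(-\infty,y]|$.

For each $\zeta$, the pairs of interior points with $\Phi(x)+\Psi(y)=\zeta$ form a bounded decreasing graph. This graph lies in $\{-y\in\partial f_\zeta(x)\}$ for some convex superlinear $f_\zeta$. Fix $\delta>0$. Suppose that $x\in X$ and $y\in Y$ are at distance at least $\delta$ from all endpoints, and that $|\Phi(x)+\Psi(y)-\zeta|\leq\sqrt\eps$. For small $\eps$ we then have $f_\zeta''=1$ within $\delta/2$ of $x$, and $f_\zeta'(x)+y=\Phi(x)+\Psi(y)-\zeta$. So $f_\zeta$ serves $(x,y)$ by Lemma \ref{lemgap}. Since $\Phi+\Psi$ ranges in $[0,2|X|]$, it takes at most $|X|/\sqrt\eps+1$ centers to serve all such pairs.

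The remaining pairs lie in a fixed number of rectangles of area $O(\delta)$. The centers constructed in section \ref{secopt} have non-negative gap everywhere, and $O(\sqrt{\delta/\eps})$ of them serve these rectangles. Since $\omega(\eps)=\sqrt\eps$, we get $\overline\kappa\leq|X|+O(\sqrt\delta)$.
\end{proof}

\subsection{Higher dimensions}
For $d\geq2$ we construct bad sets by repeating two operations. The first replaces each point of a finite set by a thin box. The second replaces the boxes by many points. We begin by defining a quantity that grows under each repetition.

Let $\mu,\nu$ be finite measures with compact supports, and let $\rho\geq0$ be continuous on $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Define
$$V(\rho;\mu,\nu):=\sup\int\rho\,\sqrt{d\alpha\,d\beta}\ .$$
The supremum is over non-negative measures $\alpha,\beta$ on this product such that $\operatorname{supp}(\alpha+\beta)$ is $0$-reversing, the $x$-marginal of $\alpha$ is at most $\mu$, and the $y$-marginal of $\beta$ is at most $\nu$. The measure $\sqrt{d\alpha\,d\beta}$ has density $\sqrt{ab}$ with respect to any measure for which $\alpha,\beta$ have densities $a,b$. We write $\mathcal L_X$ for Lebesgue measure restricted to $X$.

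\begin{defi}
A \emph{configuration} consists of points $x_1,\ldots,x_n$ with distinct first coordinates, points $y_1,\ldots,y_n$ with distinct first coordinates, and weights $\rho_{ij}\geq0$, not all zero, on the pairs $(x_i,y_j)$. Its \emph{value} and its \emph{gain} are
$$V_0:=V\Big((\rho_{ij});\sum_i\delta_{x_i},\sum_j\delta_{y_j}\Big)\ ,\qquad\Gamma:=\frac1{nV_0}\sum_{i,j}\rho_{ij}\ .$$
\end{defi}
A configuration with $n=1$ has gain $1$.

\begin{lemma}\label{lemslice}
Let $S$ be compact and $\eps$-reversing, let $H$ be positive definite, and put $t(x,y):=Hx-H^{-1}y$. Let $\phi\geq0$ be Borel on $\R^d$.
\begin{description}
\item{i)} $\int_S\phi(t)\,dx\,dy\leq\omega(\eps)\int\phi$.
\item{ii)} Let $\eps=0$, and let $\alpha,\beta$ be measures on $S$. If the $x$-marginal of $\alpha$ and the $y$-marginal of $\beta$ are at most Lebesgue measure, then $\int\phi(t)\sqrt{d\alpha\,d\beta}\leq2^{-d}\int\phi$.
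\end{description}
\end{lemma}
\begin{proof}
The map $(x,y)\mapsto(Hx,H^{-1}y)$ preserves the pairing $x\cdot y$ and Lebesgue measure on $\R^{2d}$. It multiplies the two bounds on the marginals by reciprocal constants, which cancel in $\sqrt{d\alpha\,d\beta}$. So we may assume $H=\Id$.

(i) By (\ref{two}), for each $t$ the set $\{x;\ (x,x-t)\in S\}$ has diameter at most $\sqrt\eps$. Apply the isodiametric inequality and Fubini's theorem.

(ii) By Rockafellar's theorem there is a closed proper convex $f$ with $-y\in\partial f(x)$ on $S$ [\ref{Roc}, Theorem 24.8]. Thus $t\in x+\partial f(x)$. By Moreau's theorem [\ref{Roc}, Theorem 31.5], on $S$ we have
$$x=\nabla h(t)\ ,\qquad y=\nabla h(t)-t\ ,$$
where both $h$ and $|t|^2/2-h$ are convex. In particular $t$ is injective on $S$, the map $\nabla h$ is Lipschitz, and $0\leq D^2h\leq\Id$ almost everywhere. The area formula gives, for Borel sets $E$,
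$$\alpha(t\in E)\leq|\nabla h(E)|\leq\int_E\det D^2h\ ,\qquad\beta(t\in E)\leq\int_E\det(\Id-D^2h)\ .$$
The claim follows from $\det D^2h\cdot\det(\Id-D^2h)\leq4^{-d}$.
\end{proof}

\begin{lemma}\label{lemneedle}
Let $d\geq2$ and $0<\eta<1$, and take a configuration of gain $\Gamma$. There is a box $B=[0,\ell]\times[0,w]^{d-1}$ such that the disjoint unions $X:=\bigcup_i(x_i+B)$ and $Y:=\bigcup_j(y_j+B)$ have the following properties.
\begin{description}
\item{i)} $\underline\kappa\geq\frac12(1-\eta)\,\Gamma\,|X|$.
\item{ii)} There is a continuous $\rho\geq0$ on $X\times Y$, with positive integral, such that
$$\int_{X\times Y}\rho\ \geq\ (1-\eta)\,2^{d-1}\,\Gamma\,|X|\ V(\rho;\mathcal L_X,\mathcal L_Y)\ .$$
\end{description}
\end{lemma}
\begin{proof}
Write $x=(x^1,\hat x)\in\R\times\R^{d-1}$, and call $(x_i+B)\times(y_j+B)$ the \emph{block} $(i,j)$. Take $\ell$ at most half the least difference between the first coordinates of two of the $x_i$, or two of the $y_j$. Let $0\leq\eps\leq w\leq\ell$, and let $S\subset X\times Y$ be closed and $\eps$-reversing.

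If $\ell$ is small enough, the pairs $(x_i,y_j)$ whose blocks meet $S$ form a $0$-reversing set. Indeed, there are only finitely many sets of pairs. Each one that is not $0$-reversing contains a sequence that strictly violates Definition \ref{defs}(ii), and the violation persists under small changes of the points and of $\eps$. Fix such an $\ell$.

Let $p_{ij}$ and $q_{ij}$ be the lengths of the smallest intervals that contain, respectively, the coordinates $x^1$ and $y^1$ of the points of $S$ in block $(i,j)$. Put $p_{ij}=q_{ij}=0$ if $S$ misses that block.

Suppose $y_j^1>y_k^1$. Take $(x,y)\in S$ in block $(i,j)$ and $(\tilde x,\tilde y)\in S$ in block $(i,k)$. Then $y^1-\tilde y^1\geq(y^1_j-y^1_k)/2$, while the last $d-1$ coordinates of $x-\tilde x$ are at most $w$ in absolute value. So (\ref{two}) gives
$$x^1-\tilde x^1\leq Cw\ ,$$
where $C$ depends only on the configuration. Thus, for fixed $i$, the intervals of lengths $p_{ij}$ follow one another in order, up to overlaps of length $Cw$, inside an interval of length $\ell$. The same holds with $x$ and $y$ exchanged. Hence, with $L:=\ell+nCw$,
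$$\sum_jp_{ij}\leq L\ ,\qquad\sum_iq_{ij}\leq L\ .$$
The masses $p_{ij}/L$ and $q_{ij}/L$ are therefore admissible in the definition of $V_0$, and
\be\label{pq}\sum_{i,j}\rho_{ij}\sqrt{p_{ij}q_{ij}}\leq LV_0\ .\ee
Fix $w$ so small that $\ell/L\geq1-\eta/2$.

Let $\phi_0\geq0$ be continuous on $\R^{d-1}$ with integral $1$. Define $\rho$ on block $(i,j)$ by
$$\rho(x,y):=\rho_{ij}\,\phi_0\big((\hat x-\hat x_i)-(\hat y-\hat y_j)\big)\ .$$
If the support of $\phi_0$ is close enough to $0$, then
\be\label{demand}\int_{X\times Y}\rho\geq(1-\eta/2)\,\ell^2w^{d-1}\sum_{i,j}\rho_{ij}=(1-\eta/2)\,\ell\,|X|\,\Gamma V_0\ .\ee

Apply Lemma \ref{lemslice} to the part of $S$ in block $(i,j)$, with $H=\operatorname{diag}(\lambda,1,\ldots,1)$. On that part $t^1$ stays in an interval of length $\lambda p_{ij}+q_{ij}/\lambda$, and $\rho$ is a function of $\hat t=\hat x-\hat y$. So there $\rho=\phi(t)$ for a function $\phi$ with
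$$\int\phi=\rho_{ij}\,(\lambda p_{ij}+q_{ij}/\lambda)\ .$$
The infimum of this over $\lambda>0$ is $2\rho_{ij}\sqrt{p_{ij}q_{ij}}$. Summing over the blocks and using (\ref{pq}), the two parts of Lemma \ref{lemslice} give
\be\label{supply}\int_S\rho\leq2\,\omega(\eps)\,LV_0\ ,\qquad V(\rho;\mathcal L_X,\mathcal L_Y)\leq2^{1-d}LV_0\ .\ee
For the second inequality we took $\eps=0$ and $S=\operatorname{supp}(\alpha+\beta)$.

By Lemma \ref{lemrev}, $X\times Y$ is covered by $N(\eps)$ closed $\eps$-reversing sets. Both claims now follow from (\ref{demand}) and (\ref{supply}).
\end{proof}

\begin{lemma}\label{lemdisc}
Let $d\geq2$. If there is a configuration of gain $\Gamma$, then there is one of gain at least $\frac32\Gamma$.
\end{lemma}
\begin{proof}
Take $X,Y,\rho$ from Lemma \ref{lemneedle} with $\eta=1/8$, and note that $|X|=|Y|$. For each $k$ choose $k$ points in $X$ and $k$ points in $Y$, with distinct first coordinates. Let $\mu_k,\nu_k$ give mass $|X|/k$ to each point. We choose the points so that $\mu_k\to\mathcal L_X$ and $\nu_k\to\mathcal L_Y$ weakly. With the values of $\rho$ as weights, for large $k$ these points form a configuration of gain
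$$\Gamma_k=\frac{\int\rho\,d\mu_k\,d\nu_k}{|X|\ V(\rho;\mu_k,\nu_k)}\ .$$
The numerator tends to $\int_{X\times Y}\rho$. We claim that
\be\label{usc}\limsup_{k\to\infty}V(\rho;\mu_k,\nu_k)\leq V(\rho;\mathcal L_X,\mathcal L_Y)\ .\ee
Take almost optimal pairs $(\alpha_k,\beta_k)$ along a subsequence realizing the $\limsup$. Pass to a further subsequence that converges weakly on $X\times Y$ to $(\alpha,\beta)$. The bounds on the marginals pass to the limit. Each point of $\operatorname{supp}(\alpha+\beta)$ is a limit of points of $\operatorname{supp}(\alpha_k+\beta_k)$, so this support is $0$-reversing. Finally,
$$\int\rho\sqrt{d\alpha\,d\beta}=\inf_\psi\ \frac12\left(\int\rho\,\psi\,d\alpha+\int\rho\,\psi^{-1}d\beta\right),$$
where $\psi$ ranges over the positive continuous functions on $X\times Y$. So this integral is weakly upper semicontinuous in $(\alpha,\beta)$, which proves (\ref{usc}).

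Lemma \ref{lemneedle}(ii) now gives $\liminf\Gamma_k\geq\frac78\,2^{d-1}\Gamma\geq\frac74\Gamma$.
\end{proof}

\begin{theorem}\label{thnon}
For every $d\geq2$ and every $M>0$ there are finite unions of boxes $X,Y\subset\R^d$ for which $\underline\kappa\geq M\sqrt{|X||Y|}$.
\end{theorem}
\begin{proof}
Start with $n=1$ and apply Lemma \ref{lemdisc} repeatedly until the gain exceeds $4M$. Then apply Lemma \ref{lemneedle}(i) with $\eta=1/2$.
\end{proof}

\noindent{\bf Open problem:} Let $Y$ be convex and $d\geq2$. Is $\underline\kappa=\theta_d\sqrt{|X||Y|}$, or can centers that oscillate on the scale $\sqrt\eps$ do better than all regular interpolations?

\section{Comparison with other approximations}\label{seccomp}
The closest earlier estimates are those of [\ref{W}]. That paper bounds the error of a grid of centers by $O(m^{-2/d})$ (Lemma 5.1), and gives a quantization bound for centers adapted to a given pair of measures (Theorem 5.1). The factored couplings of Forrow et al.\ [\ref{F}] and the transshipment method of Papadakis [\ref{P}] also route mass through a few points of $\R^d$. In these works the costs to and from the centers are fixed in advance. Our lower estimates apply to all separable majorants. The exact Barvinok rank of finite matrices is studied in [\ref{DSS}]; we have not found the asymptotics of its approximate version in the literature.

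Gaubert, McEneaney and Qu [\ref{GMQ}, Theorem 3.2], building on Gruber [\ref{G}], found the asymptotic uniform error in approximating one semiconvex function by a maximum of paraboloids with a prescribed Hessian. Their constant involves $\theta_d$ and the integral of the square root of a Hessian determinant. Our reduction to ball coverings on small pieces follows the same pattern. In our problem, however, the approximating family is itself unknown, and each center has to work along a whole $d$-dimensional submanifold of $X\times Y$.

The number $\sqrt{|X||Y|}$ has a geometric meaning. Kim, McCann and Warren [\ref{KMW}] showed that the graph of an optimal map maximizes volume among spacelike graphs for a metric of split signature. For uniform measures and the quadratic cost this metric is a multiple of $dx\cdot dy$, and the volume of the graph for $dx\cdot dy$ is $\sqrt{|X||Y|}$. Theorem \ref{thmain} can therefore be read as an analogue of Dilworth's theorem: the least number of reversing sets that cover $X\times Y$ is governed by the volume of the largest monotone graph. A continuum Dilworth theorem in Lorentzian signature was given by Headrick and Hubeny [\ref{HH}]. Theorem \ref{thnon} shows that the analogue considered here fails for general product sets when $d\geq2$.

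Two further ideas are borrowed. The use of the Brenier map to compare volumes as in the Brunn--Minkowski inequality is due to McCann [\ref{Mc}]. The coordinates in Lemma \ref{lemslice} are Minty's (see [\ref{AA}]), and Carlier, Pegon and Tamanini [\ref{CPT}] used them to control the duality gap near the contact set in entropic transport.

\begin{center}{\bf References}\end{center}
\begin{enumerate}
\item\label{AA} Alberti, G. and Ambrosio, L.: {\it A geometrical approach to monotone functions in $\R^n$}, Math. Z. 230 (1999), 259--316.
\item\label{ARVW} Anderson, A., Reznikov, A., Vlasiuk, O. and White, E.: {\it Polarization and covering on sets of low smoothness}, arXiv:2106.11956.
\item\label{Br} Brenier, Y.: {\it Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), 375--417.
\item\label{CPT} Carlier, G., Pegon, P. and Tamanini, L.: {\it Convergence rate of general entropic optimal transport costs}, Calc. Var. Partial Differential Equations 62 (2023).
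\item\label{DSS} Develin, M., Santos, F. and Sturmfels, B.: {\it On the rank of a tropical matrix}, in Combinatorial and Computational Geometry, MSRI Publ. 52 (2005), 213--242.
\item\label{F} Forrow, A., H\"utter, J.-C., Nitzan, M., Rigollet, P., Schiebinger, G. and Weed, J.: {\it Statistical optimal transport via factored couplings}, arXiv:1806.07348.
\item\label{GMQ} Gaubert, S., McEneaney, W. and Qu, Z.: {\it Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms}, Proc. CDC-ECC 2011, arXiv:1109.5241.
\item\label{G} Gruber, P. M.: {\it Asymptotic estimates for best and stepwise approximation of convex bodies I}, Forum Math. 5 (1993), 281--297.
\item\label{HH} Headrick, M. and Hubeny, V. E.: {\it Riemannian and Lorentzian flow-cut theorems}, arXiv:1710.09516.
\item\label{KMW} Kim, Y.-H., McCann, R. J. and Warren, M.: {\it Pseudo-Riemannian geometry calibrates optimal transportation}, Math. Res. Lett. 17 (2010), 1183--1197.
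\item\label{KT} Kolmogorov, A. N. and Tikhomirov, V. M.: {\it $\eps$-entropy and $\eps$-capacity of sets in function spaces}, Uspekhi Mat. Nauk 14 (1959), no. 2, 3--86.
\item\label{Mc} McCann, R. J.: {\it A convexity principle for interacting gases}, Adv. Math. 128 (1997), 153--179.
\item\label{P} Papadakis, N.: {\it Approximation of Wasserstein distance with transshipment}, arXiv:1901.09400.
\item\label{Roc} Rockafellar, R. T.: {\it Convex Analysis}, Princeton University Press, 1970.
\item\label{Rog} Rogers, C. A.: {\it Packing and Covering}, Cambridge University Press, 1964.
\item\label{RS} Rogers, C. A. and Shephard, G. C.: {\it The difference body of a convex body}, Arch. Math. 8 (1957), 220--233.
\item\label{V} Villani, C.: {\it Topics in Optimal Transportation}, Amer. Math. Soc., 2003.
\item\label{W} Wolansky, G.: {\it Semi-discrete approximation of optimal mass transport}, arXiv:1502.04309.
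\end{enumerate}
\end{document}
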